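\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Trading trial size for computation in uplift boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uplift boosting builds a weighted vote which decides what action to take on
an individual. We ask how many records and how much computation are needed to
match a vote with margin $\gamma$, given a randomized trial with a fixed number
of arms. Suppose that the number of features and the inverse regret are
polynomial in $1/\gamma$, and ignore polylogarithmic factors in exponents. We
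give a boosting algorithm which, for any $1\le s\le1/\gamma$, uses $\exp(s)$
records and time $\exp(1/(\gamma^2s))$. We prove that this whole curve is
optimal for statistical query algorithms. For unrestricted algorithms it is
optimal under a hardness assumption on sparse noisy XOR equations. With three
or more arms the lower bound holds even if the vote always recommends a best
action. If such a vote exists and there are only two arms, or the best arm
leads by an inverse polynomial gap, the same algorithm runs in time
$\exp(1/(\gamma^2s^3))$ for $s\le\gamma^{-1/2}$. For two arms we show that this
second curve is optimal for statistical query algorithms at both of its ends.
Its optimality in between remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}

A company which runs a pilot campaign, or a hospital which runs a clinical
trial, wants a rule telling it whom to treat. It has two resources for finding
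one: participants and computation. A participant reveals little, because only
the outcome of the action actually taken is recorded. This is the Fundamental
Problem of Causal Inference~\cite{Holland}. Effects become visible only as
differences between groups, and the right groups have to be searched for. A
small trial can confirm only a large difference, which may take a long search
to find. A large trial can also make use of faint differences in simple groups.

So{\l}tys and Jaroszewicz~\cite{SJ} adapted AdaBoost to this setting. Their
algorithms combine shallow uplift trees into a weighted vote, and their
analysis bounds an uplift analogue of the training error. The bound does not
say when the resulting rule is nearly optimal, how complex the base models must
be, or how large a trial they need.

This paper determines the rate at which participants can be exchanged for
computation. Let $\gamma$ be the margin of the vote we want to match. In the
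following summary the number of arms is fixed, the number of features and the
inverse regret are polynomial in $1/\gamma$, and polylogarithmic factors are
ignored. For every trial size from polynomial in $1/\gamma$ up to
$\exp(1/\gamma)$, one boosting algorithm achieves
\begin{equation}\label{eq:law1}
\log(\text{time})\cdot\log(\text{records})\approx\gamma^{-2}
\end{equation}
(Theorem~\ref{thm:alg}). No statistical query algorithm does better anywhere on
this curve (Theorem~\ref{thm:sq}), and neither does any other algorithm if
sparse noisy XOR is hard (Theorem~\ref{thm:xor}). With three or more arms, this
remains so when the vote is promised to be an optimal rule.

With two arms that promise helps. For trial sizes up to $\exp(\gamma^{-1/2})$
the algorithm then achieves
\begin{equation}\label{eq:law3}
\log(\text{time})\cdot\log^3(\text{records})\approx\gamma^{-2}.
\end{equation}
It does the same with more arms if the best arm leads by an inverse polynomial
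gap. For two arms we prove that (\ref{eq:law3}) correctly describes what a tree
of a given height can detect (Theorem~\ref{thm:trees}). Against all statistical
query algorithms we can prove it optimal only at its two ends.

The rest of this section fixes the notation, discusses earlier work and recalls
what happens in classification.

\subsection{Notation and assumptions}

There are $K\ge2$ arms $0,\dots,K-1$, and arm $0$ is the control. Unspecified
constants may depend on $K$. A \emph{trial} is a distribution of records
$(x,a,y)$, where $x\in\calX$ is arbitrary, the arm $a$ is uniform and
independent of $x$, and $y\in\{0,1\}$. Records are drawn independently. The
\emph{uplift} of arm $b$ is
\[
\tau_b(x)=P(y=1\mid x,a=b)-P(y=1\mid x,a=0).
\]
A rule $h:\calX\to\{0,\dots,K-1\}$ has \emph{gain} $V(h)=\E\,\tau_{h(x)}(x)$
and \emph{regret} $\E\max_b\tau_b(x)-V(h)$.

We are given $N\ge2$ features $f_l:\calX\to\{-1,1\}$, for example decision
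stumps, each evaluated in unit time, with $f_1\equiv1$. A \emph{literal} is a
function $\pm f_l$. A \emph{score} is a function $\sum_lw_lf_l$ with
$\sum_l|w_l|\le1$, or equivalently a convex combination of literals. A
\emph{vote} is a tuple $F=(F_0,\dots,F_{K-1})$ of functions such that every
difference $F_a-F_b$ is a score. Arm $a$ is a \emph{contender} at $x$ if
$F_a(x)>\max_bF_b(x)-\gamma$. The gain of a vote at margin $\gamma$ is that of
its worst contender:
\[
V_\gamma(F)=\E\min\{\tau_a(x):a\text{ is a contender at }x\}.
\]

A trial is \emph{$\gamma$-realizable} if, for some vote, every contender is
almost surely a best arm. For two arms this means that some score is at least
$\gamma$ where the treatment helps and at most $-\gamma$ where it harms.
Nothing is assumed about the response in the control group. A trial has
\emph{gap} $\rho\in(0,1]$ if at almost every $x$ either all arms have the same
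uplift, or one arm exceeds all others by at least $\rho$.

\subsection{Related work}

The statistical side of learning treatment rules is well developed, see
e.g.~\cite{AW}. Boosting methods for the task were proposed
in~\cite{SJ,WFL,London}.

The closest computational results concern agnostic learning of halfspaces with
a Euclidean margin. Polynomially many examples suffice in time
$\exp(\tilde O(\gamma^{-2}))$~\cite{BS}, while
$\exp(\tilde O(\gamma^{-1}))$ examples suffice in time
$\exp(\tilde O(\gamma^{-1}))$~\cite{SSS}. These are the two ends of
(\ref{eq:law1}). The question of how extra data can reduce training time was
studied in~\cite{SST}, and a separation for sparse halfspaces was proved
in~\cite{DLS} under an assumption on random formulas. For learners which must
output a halfspace, a lower bound of $\exp(\gamma^{-2+o(1)})$ holds under the
exponential time hypothesis~\cite{DKM}. Our lower bounds allow any output. We
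know of no earlier determination of the curve between the two ends.

A realizable trial with two arms is a classification problem with Massart noise
whose rate may reach $1/2$. For halfspaces, error close to the largest noise
rate can be reached in polynomial time~\cite{DGT}, whereas optimal error is
subject to superpolynomial lower bounds, for statistical queries~\cite{CKMY}
and under lattice assumptions~\cite{DKMR}. A jump in difficulty from two to
three classes, under random label noise, was found in~\cite{DMRT}.

Several of our tools are known. The boosting loop is the residual fitting used
in agnostic boosting and multicalibration~\cite{Feldman,HKRR,GHKRW}. It is
combined with expansions into complex exponentials in~\cite{EH}. Trading the
degree of a polynomial for its weight, and so time for examples, appears
in~\cite{STT,KT}; see also~\cite{BMTW}. One-sided approximations are used
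in~\cite{KT}, and squared Chebyshev polynomials serve as certificates of
suboptimality in~\cite{DKTZ}. We also use the Poisson estimator of an
exponential (see~\cite{BPRF}), the Dolph--Chebyshev window~\cite{Dolph}, and
Newman's rational approximation~\cite{Newman} with denominators cleared as
in~\cite{BRS}. The lower bounds build on Daniely's use of XOR equations against
halfspaces~\cite{Daniely}, on the correlation method of~\cite{FPV}, and on the
idea of dampening a periodic signal away from the origin, a form of which
underlies~\cite{DKMR}.

\subsection{The cost of boosting in the classification case}\label{sec:class}

If a score classifies every example correctly with margin $\gamma$, AdaBoost
reaches error $\epsilon$ with time and examples polynomial in $N$, $1/\gamma$
and $1/\epsilon$~\cite{FS,SFBL}. There is then no exponential cost to trade.

The same would hold for a realizable trial with two arms if both outcomes were
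observed and no individual effect had the sign opposite to $\tau_1(x)$, with no
effect where $\tau_1(x)=0$. One would discard the unaffected individuals and
run AdaBoost on the rest. Every trial is consistent with outcomes of this kind,
obtained by comparing both success probabilities with one uniform random
number. In this sense our lower bounds for realizable two-arm trials measure
the cost of seeing only one outcome.

\section{Boosting committees on trial data}\label{sec:general}

In this section we present a general algorithm, state its guarantees and derive
the inequality from which they all follow.

\subsection{A general algorithm}

Our base models are \emph{committees}, that is, functions of the form
\[
\varphi(x)=1[\text{exactly $j$ of }\ell_1(x),\dots,\ell_m(x)\text{ equal }1],
\qquad 0\le j\le m,
\]
where $\ell_1,\dots,\ell_m$ are literals, possibly repeated. Let $\Phi_t$ be
the set of committees with $m\le t$. Each is a decision tree of height at most
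$t$, and $|\Phi_t|\le(t+1)^2(2N)^t$.

Algorithm~\ref{alg} keeps an estimate $g_b:\calX\to[-1,1]$ of each uplift, with
$g_0\equiv0$, and the rule $h(x)=\argmax_bg_b(x)$, where ties go to the smaller
index. The transformed outcome $Z_b=Ky(1[a=b]-1[a=0])$ of a record has
conditional mean $\tau_b(x)$. For a committee $\varphi$ and arms $c$ and
$b\ne0$ define the \emph{edge}
\[
e(\varphi,c,b)=\E\bigl[1[h=c]\,\varphi\,(Z_b-g_b)\bigr]
=\E\bigl[1[h=c]\,\varphi\,(\tau_b-g_b)\bigr].
\]
The record weight $1[h(x)=c]$ depends on neither the arm nor the outcome. The
base learner therefore always sees a randomized trial, and the balance
condition of~\cite{SJ} holds in expectation at every $x$. Since each member
refers to the decision of the earlier ones, the output is not itself a vote.

\begin{algorithm}
\textbf{Input:} committee size $t$, step $\theta\in(0,1]$, confidence parameter $\delta$
\begin{enumerate}
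\item Set $g_b\leftarrow0$ for all $b$, and $R\leftarrow\lceil K/\theta^2\rceil$
\item Repeat at most $R$ times
\begin{enumerate}
\item Draw $\lceil2(K+1)^2\theta^{-2}\ln(2K^2|\Phi_t|R/\delta)\rceil$ new records
\item Compute the empirical edges $\hat e(\varphi,c,b)$ for all
$\varphi\in\Phi_t$, $c$, $b\neq0$, and choose a triple maximizing $|\hat e|$
\item If $|\hat e|\le2\theta$, stop
\item $g_b\leftarrow g_b+\theta\sgn(\hat e)\,1[h=c]\,\varphi$, clipped to $[-1,1]$
\end{enumerate}
\end{enumerate}
\textbf{Output:} the rule $h(x)=\argmax_bg_b(x)$
\caption{Boosting of committees.}\label{alg}
\end{algorithm}

The committee size governs the running time, and the step governs the number of
records. Table~\ref{tab:par} lists three settings in which we can choose them.

\begin{table}[ht]
\caption{Parameters and guarantees of the three variants.}\label{tab:par}
\begin{center}\small
\begin{tabular}{|l|c|c|l|}\hline
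Trial & $\kappa$ & $L$ & Guarantee\\\hline\hline
arbitrary & 1 & $\ln\frac1{\gamma\epsilon}$ & $V(h)\ge\sup_FV_\gamma(F)-\epsilon$\\\hline
$\gamma$-realizable, $K=2$ & 3 & $\ln\frac1{\gamma\epsilon}$ & regret at most $\epsilon$\\\hline
$\gamma$-realizable, gap $\rho$ & 3 & $\ln^3\frac1{\gamma\epsilon\rho}$ & regret at most $\epsilon$\\\hline
\end{tabular}
\end{center}
\end{table}

\begin{theorem}\label{thm:alg}
For each $K$ there is a constant $C$ with the following property. Let
$\gamma,\epsilon,\delta\in(0,\frac12]$, fix a row of Table~\ref{tab:par}, and
let $1\le s\le\gamma^{-2/(\kappa+1)}$. Run Algorithm~\ref{alg} with
\[
t=\left\lceil\frac{CL}{\gamma^2s^\kappa}\right\rceil,\qquad\theta=e^{-CLs}.
\]
It uses $e^{O(Ls)}\log(N/\delta)$ records and time
$N^{O(L/(\gamma^2s^\kappa))}\log(1/\delta)$. With probability at least
$1-\delta$ its output satisfies the guarantee in that row.
\end{theorem}

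On a $\gamma$-realizable trial the first row also gives regret at most
$\epsilon$. The proof occupies the rest of this section and
Section~\ref{sec:variants}.

\subsection{Number of iterations}

By Hoeffding's inequality and a union bound, with probability at least
$1-\delta$ every empirical edge in every iteration is within $\theta$ of the
true one. Assume this from now on.

Consider the potential $\sum_b\E(\tau_b-g_b)^2$, which starts at $K-1$ or less.
When an update is made, the true edge has the sign of $\hat e$ and
$|e|>\theta$. The update lowers the potential by at least
$2\theta|e|-\theta^2\ge\theta^2$, and clipping can only lower it further. Hence
the algorithm stops in step 2(c) within $R$ iterations, and then
\begin{equation}\label{eq:stop}
\bigl|\E[1[h=a]\,\varphi\,(\tau_b-g_b)]\bigr|\le3\theta
\quad\text{for all $\varphi\in\Phi_t$ and all arms $a,b$}.
\end{equation}
The case $b=0$ is trivial.

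The number of records is $O(\theta^{-4}(t\log N+\log\frac1{\theta\delta}))$,
and $t=e^{O(L)}$. The time is $|\Phi_t|\log(1/\delta)$ times a polynomial in
$1/\theta$, $t$ and $\log N$. The range of $s$ gives $t\ge CLs$, so
$1/\theta\le e^t$. This proves the resource bounds of Theorem~\ref{thm:alg}.

\subsection{From committees to votes}

A committee of fewer than $\gamma^{-2}$ randomly chosen members cannot locate a
score to within $\gamma$. A signed combination of such committees can, and we
now bound its coefficients.

Call a function on $\calX$ \emph{$(\Omega,M)$-trigonometric} if it is a finite
sum $\sum_jc_j\exp(\ii\Omega S_j(x))$, where the $S_j$ are scores and
$\sum_j|c_j|\le M$. Scores form a symmetric convex set. Consequently $\Omega$
may always be increased, and the product of an $(\Omega,M)$- and an
$(\Omega',M')$-trigonometric function is
$(\Omega+\Omega',MM')$-trigonometric.

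\begin{lemma}\label{lem:poisson}
Let $q$ be real and $(\Omega,M)$-trigonometric, and let $t\ge6\Omega$ be a
positive integer. There are real numbers $c_\varphi$, $\varphi\in\Phi_t$, with
\[
\sup_x\Bigl|q(x)-\sum_\varphi c_\varphi\varphi(x)\Bigr|\le Me^{-t/2},\qquad
\sum_\varphi|c_\varphi|\le M(t+1)e^{3\Omega^2/t}.
\]
\end{lemma}
\begin{proof}
It suffices to treat a single term $e^{\ii\Omega S}$ with complex coefficients,
and then to sum and take real parts. Write $S(x)=\E_\ell\,\ell(x)$ for a random
literal $\ell$, and let $\ell_1,\ell_2,\dots$ be independent copies. Put
$\lambda=t/6$ and $p_m=e^{-\lambda}\lambda^m/m!$. Then
\[
e^{\ii\Omega S(x)}=\sum_{m\ge0}p_m\Bigl(1+\frac{\ii\Omega S(x)}\lambda\Bigr)^m
=\sum_{m\ge0}p_m\,\E_\ell\prod_{j=1}^m\Bigl(1+\frac{\ii\Omega\ell_j(x)}\lambda\Bigr).
\]
The product depends only on how many of the literals equal $1$. Its modulus is
$w^m$, where $w=\sqrt{1+\Omega^2/\lambda^2}\le\sqrt2$. It is therefore a
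combination of $m+1$ committees with coefficients of modulus $w^m$.

The terms with $m\le t$ have coefficient sum at most
$(t+1)e^{\lambda(w-1)}\le(t+1)e^{\Omega^2/(2\lambda)}$. The remaining terms are
bounded in total by
\[
\sum_{m>t}p_mw^m\le e^{-t}\sum_{m\ge0}p_m(ew)^m=e^{-t+\lambda(ew-1)}\le e^{-t/2}.\qedhere
\]
\end{proof}

Suppose that $\Omega$, $M\ge1$ and $\eta\in(0,\frac12]$ satisfy
\begin{equation}\label{eq:budget}
\Omega\le\frac{C_0L}{\gamma s^{(\kappa-1)/2}},\qquad\ln\frac M\eta\le C_0Ls,
\end{equation}
where $C_0$ depends only on $K$. Recall that $\gamma^2s^{\kappa+1}\le1$. If $C$
is large compared with $C_0$, then $t\ge6\Omega$, $Me^{-t/2}\le\eta$ and
$3\Omega^2/t\le Ls$, and so $\theta M(t+1)e^{3\Omega^2/t}\le\eta$. Combining
Lemma~\ref{lem:poisson} with (\ref{eq:stop}) and $|\tau_b-g_b|\le2$ gives
\begin{equation}\label{eq:key}
\bigl|\E[1[h=a]\,q\,(\tau_b-g_b)]\bigr|\le5\eta
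\end{equation}
for all arms $a,b$ and all real $(\Omega,M)$-trigonometric functions $q$.

We will build $q$ from the following approximate step.

\begin{lemma}\label{lem:step}
Let $\gamma,\eta\in(0,\frac12]$, $\gamma/2\le r\le1$ and
$m=\lceil2\ln(32/(\gamma\eta))/\sqrt{r\gamma}\,\rceil$. There is a nonnegative
function $G(u)=\sum_{|j|\le m}c_je^{\ii ju}$ with
$\sum_j|c_j|\le(2m+1)e^{2mr}$ such that
\[
G\le\eta\ \text{ on }[-1,-\gamma],\qquad G\ge1-\eta\ \text{ on }[0,1].
\]
If $r=\gamma/2$, then also $G\le1$ everywhere.
\end{lemma}
The proof is given in Appendix A. A larger $r$ lowers the frequency $m$ but
lets $G$ overshoot on the positive side. The difference between
(\ref{eq:law1}) and (\ref{eq:law3}) comes from whether the overshoot can be
tolerated.

\section{Three variants of the algorithm}\label{sec:variants}

We now derive the three guarantees of Table~\ref{tab:par} from (\ref{eq:key}).

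\subsection{Arbitrary trials}

Fix a vote $F$. Take $G$ from Lemma~\ref{lem:step} with $r=\gamma/2$ and
$\eta=\epsilon/(12K^2)$, so that $m=O(L/\gamma)$ and $0\le G\le1$. Put
\[
G_a=\prod_{b\ne a}G(F_a-F_b),\qquad\pi_a=G_a\prod_{b<a}(1-G_b).
\]
Each $\pi_a$ is $(K^2m,e^{O(L)})$-trigonometric, so (\ref{eq:budget}) holds
with $\kappa=1$.

The $\pi_a$ are nonnegative, and their sum $1-\prod_a(1-G_a)$ is at most $1$.
An arm with the largest $F_a$ has $G_a\ge1-K\eta$, so the sum is at least
$1-K\eta$. An arm which is not a contender has $\pi_a\le\eta$. The contenders
thus have total weight at least $1-2K\eta$, and
\[
\E\sum_b\pi_b\tau_b\ge V_\gamma(F)-3K\eta.
\]
Also $\max_bg_b\ge\sum_b\pi_bg_b$, because $\max_bg_b\ge g_0=0$. Applying
(\ref{eq:key}) first with $q=1$ and then with $q=\pi_b$ we get
\begin{align*}
V(h)&\ge\E\max_bg_b-5K\eta\ge\E\sum_b\pi_bg_b-5K\eta\\
&\ge\E\sum_b\pi_b\tau_b-5K\eta-5K^2\eta\ge V_\gamma(F)-\epsilon.
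\end{align*}

\subsection{Realizable trials with two arms}

Let $F$ witness realizability and put $S=F_1-F_0$. Take $G$ with $r=\gamma s^2$
and $\eta=\epsilon/12$. Now $m=O(L/(\gamma s))$ and $mr=O(Ls)$, so $G(S)$ and
$G(-S)$ satisfy (\ref{eq:budget}) with $\kappa=3$.

Where $\tau_1<0$ we have $0\le G(S)\le\eta$. Where $\tau_1>0$ we have
$G(S)\ge1-\eta$. Therefore
\[
G(S)\,\tau_1\ge\max\{\tau_1,0\}-\eta,
\]
however large the overshoot is. On the set $\{h=0\}$ we have $g_1\le0$, so the
regret incurred there is
\[
\E\bigl[1[h=0]\max\{\tau_1,0\}\bigr]
\le\eta+\E\bigl[1[h=0]\,G(S)(\tau_1-g_1)\bigr]\le6\eta.
\]
The same argument with $G(-S)$ and $-\tau_1$ applies on $\{h=1\}$. The total
regret is at most $12\eta=\epsilon$.

\subsection{Realizable trials with a gap}

With more arms, a large value of $G(F_b-F_a)$ shows that the vote rejects $a$.
It does not show that $b$ is better than $a$, since a third arm may be best. We
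therefore add a factor which gives the best arm almost all of the relative
weight.

Let $F$ witness realizability. Put $J=\lceil\log_2(2/\gamma)\rceil$,
$p=\lceil\log_9(K2^{K+1}/\rho)\rceil$, $d=2p(J+1)$ and
\[
\nu(u)=\prod_{j=0}^J\Bigl(\frac{\sin u+2^{-j}}2\Bigr)^{2p}.
\]
This is a nonnegative trigonometric polynomial of degree $d$ whose coefficients
have absolute sum at most $1$. On $[0,1]$ it is at least $(\gamma/8)^d$.
Moreover $\nu(-u)\le9^{-p}\nu(u)$ for $u\in[\gamma,1]$. Indeed, replacing $u$
by $-u$ increases no factor, and it shrinks the factor with
$2^{-j}\le\sin u\le2^{1-j}$ at least $9^p$ times. Define
\begin{gather*}
\Pi=\prod_{b<c}\frac{\nu(F_b-F_c)+\nu(F_c-F_b)}2,\\
R_b=\Pi\prod_{c\ne b}\frac{\nu(F_b-F_c)}{\nu(F_b-F_c)+\nu(F_c-F_b)}.
\end{gather*}
The denominators cancel against $\Pi$, so $R_b$ is $(K^2d,1)$-trigonometric. We
have $0\le R_b\le1$ and $\Pi\ge\Pi_0:=((\gamma/8)^d/2)^{K^2}$.

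Put $\alpha=2^{-K-1}\rho\,\Pi_0$ and $\eta=\epsilon\alpha/(12K^3)$. Both $d$
and $\ln(1/\eta)$ are $O(L)$ for the $L$ in the third row of
Table~\ref{tab:par}. Take $G$ with this $\eta$ and $r=\gamma s^2$, and let
$Q_a=\sum_{c\ne a}G(F_c-F_a)$. The products $Q_aR_b$ satisfy
(\ref{eq:budget}) with $\kappa=3$. We claim that
\begin{equation}\label{eq:gap}
Q_a\sum_bR_b(\tau_b-\tau_a)\ge\frac\alpha2\,1[a\text{ is not a best arm}]-K^2\eta.
\end{equation}
If all arms have the same uplift, the left side is zero. Otherwise there is a
unique best arm $c$, and $F_c-F_b\ge\gamma$ for all $b\ne c$. If $c=a$, then
$Q_a\le K\eta$ and the sum is at least $-K$. If $c\ne a$, then
$Q_a\ge\frac12$, $R_c\ge2^{-K}\Pi$, and $R_b\le9^{-p}\Pi$ for $b\ne c$. The sum
is then at least $\Pi(2^{-K}\rho-K9^{-p})\ge\alpha$. This proves
(\ref{eq:gap}).

On $\{h=a\}$ we have $g_b\le g_a$, and hence
$\tau_b-\tau_a\le(\tau_b-g_b)-(\tau_a-g_a)$. Integrating (\ref{eq:gap}) over
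this set and using (\ref{eq:key}) gives
\[
\frac\alpha2\,P(h=a,\ a\text{ is not a best arm})\le K^2\eta+10K\eta\le6K^2\eta.
\]
Summing over $a$ shows that $h$ chooses a best arm with probability at least
$1-\epsilon$. The proof of Theorem~\ref{thm:alg} is complete.

\section{Lower bounds}

In this section we examine whether the algorithm can be improved. We first
replace committees by arbitrary trees, then consider all statistical query
algorithms, and finally all algorithms.

\subsection{Trees of bounded height}

Consider a $\gamma$-realizable trial covered by a row of Table~\ref{tab:par},
in which every constant rule has regret above $\epsilon$. Then some committee
$\varphi\in\Phi_t$ and some arm $b$ have $|\Cov(\varphi,\tau_b)|>\theta$.
Otherwise the constants $g_b=\E\tau_b$ would satisfy (\ref{eq:stop}), and
Section~\ref{sec:variants} would give a constant rule with regret at most
$\epsilon$. The next theorem shows that the relation between $t$ and $\theta$
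is the right one, up to factors of $L$ in $t$ and $\ln(1/\theta)$, even for
constant regret.

\begin{theorem}\label{thm:trees}
Let $\kappa=3$ if $K=2$, and $\kappa=1$ if $K\ge3$. Let $s,t$ be integers with
$1\le s\le t\le1/(5000\gamma^2s^\kappa)$. There is a $\gamma$-realizable trial
with $O(s/\gamma^2)$ features in which every constant rule has regret at least
$1/20$, while
\[
|\Cov(\varphi,\tau_b)|\le2^{1-s}
\]
for every arm $b$ and every decision tree $\varphi$ over the features with
height at most $t$ and leaf values in $[-1,1]$.
\end{theorem}
The proof is given in Appendix B. The theorem concerns the signal available to
a base model and is not a lower bound on running time.

\subsection{Statistical query algorithms}

A \emph{statistical query algorithm}~\cite{Kearns} sees the trial only through
averages. It adaptively submits functions $\omega(x,a,y)\in[-1,1]$ and receives
their expectations, each with an arbitrary error not exceeding the
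\emph{tolerance}. Tolerance $\gamma^s$ corresponds to a trial of about
$\gamma^{-2s}$ records, and the number of queries is a lower bound on time.
Algorithm~\ref{alg} can be run in this way with tolerance $\theta/(K+1)$. So
can other methods which need only approximate weighted counts of treated and
control records in subgroups.

\begin{theorem}\label{thm:sq}
There is a constant $c>0$ such that the following holds for all sufficiently
small $\gamma$, with $L_0=\ln(1/\gamma)$. Consider a randomized statistical
query algorithm with tolerance $\gamma^s$, $s\ge1$, which must succeed with
probability $2/3$ on every trial of the stated kind with at most $\gamma^{-2}$
features. In (a)--(c) let $\epsilon=c(sL_0)^{-3}$.
\begin{enumerate}
\item[(a)] Let $K\ge3$ and $s\le c/(\gamma L_0^2)$. Regret $\epsilon$ on
$\gamma$-realizable trials requires $\exp(c/(\gamma^2sL_0^2))$ queries.
\item[(b)] Let $K=2$ and $s\le c/(\gamma L_0^2)$. The guarantee
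$V(h)\ge\sup_FV_\gamma(F)-\epsilon$ on arbitrary trials requires
$\exp(c/(\gamma^2sL_0^2))$ queries.
\item[(c)] Let $K=2$ and $s\le c/(\sqrt\gamma L_0^2)$. Regret $\epsilon$ on
$\gamma$-realizable trials requires $\exp(c/(\gamma sL_0^2))$ queries.
\item[(d)] Let $K=2$. For every fixed $s$ and $\delta\in(0,1)$ there are
$\epsilon,\gamma_0>0$ such that, for $\gamma<\gamma_0$, regret $\epsilon$ on
$\gamma$-realizable trials requires $\exp(\gamma^{-2+\delta})$ queries.
\end{enumerate}
\end{theorem}
The proof is given in Appendix C.

For the problems in (a) and (b), Theorem~\ref{thm:alg} needs
$\exp(O(L_0^2/(\gamma^2s)))$ queries of tolerance $\gamma^s$, once $s$ exceeds
a constant. The exponents in the upper and lower bounds thus agree within a
factor $O(L_0^4)$ over the whole range. This is the precise form of
(\ref{eq:law1}). Parts (d) and (c) match (\ref{eq:law3}) at constant $s$ and at
$s$ near $\gamma^{-1/2}$, respectively, up to a factor $\gamma^{-o(1)}$ in the
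exponent.

In the trial used for (a), all arms but one act like the control, and the
remaining arm helps exactly those whose score lies in a central window. The
lower bound therefore also applies to two arms when the optimal rule treats a
window of scores. This is a natural shape for an uplift rule, since those who
can be persuaded often lie between those who never buy and those who buy
anyway. Ties or near ties between arms are essential to (a): by the third row
of Table~\ref{tab:par}, an inverse polynomial gap restores (\ref{eq:law3}).

\subsection{Unrestricted algorithms}

In the \emph{noisy $r$-XOR problem} on $n$ variables, an equation consists of
$r$ independent uniform pairs $(i_j,\sigma_j)\in\{1,\dots,n\}\times\{-1,1\}$
and a label in $\{-1,1\}$. Either all labels are fair coins, or there is a
hidden uniform $z\in\{-1,1\}^n$ and each label independently equals
$\prod_j\sigma_jz_{i_j}$ with probability $3/4$. An algorithm solves the
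problem if its acceptance probabilities in the two cases differ by at least
$1/2$.

\begin{theorem}\label{thm:xor}
Suppose that any algorithm achieves the goal in part (a) or (b) of
Theorem~\ref{thm:sq} with probability $2/3$, using at most $\gamma^{-s}$
records and time $T$, and that its rule can be evaluated in time $T$. Then for
some $n=\Theta(1/(\gamma^2sL_0^2))$ and $r=\Theta(sL_0)$ with
$\ln n\le r\le n$, noisy $r$-XOR can be solved from $2^r$ equations in time
$T\gamma^{-O(1)}$. The same holds for part (c) with
$n=\Theta(1/(\gamma sL_0^2))$.
\end{theorem}
The proof is given in Appendix D.

Assume that noisy $r$-XOR with $2^r$ equations requires time
$\exp(n^{1-o(1)})$ throughout the range $\ln n\le r\le n$. Then
$T\ge\exp((\gamma^2s)^{-1+o(1)})$ in cases (a) and (b), so (\ref{eq:law1}) is
optimal for all algorithms up to a factor $\gamma^{-o(1)}$. This assumption is
unproved. It extrapolates to growing $r$ the tradeoff between equations and
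time which is known for spectral and sum-of-squares
methods~\cite{RRS,KMOW}.

\section{Conclusions}

We have given a boosting algorithm in which the size of the base models sets
the balance between computation and trial size, and we have proved lower bounds
for it and its competitors. Table~\ref{tab:sum} collects the results.

\begin{table}[ht]
\caption{Logarithm of the number of statistical queries at tolerance $e^{-s}$,
in the ranges of Theorems~\ref{thm:alg} and~\ref{thm:sq}. Polylogarithmic
factors are omitted, and $N$, $1/\epsilon$, $1/\rho$ are polynomial in
$1/\gamma$.}\label{tab:sum}
\begin{center}\small
\begin{tabular}{|l|c|l|}\hline
Trial & Upper bound & Lower bound\\\hline\hline
arbitrary, $K\ge2$ & $1/(\gamma^2s)$ & $1/(\gamma^2s)$\\\hline
realizable, $K\ge3$ & $1/(\gamma^2s)$ & $1/(\gamma^2s)$\\\hline
realizable, $K=2$ & $1/(\gamma^2s^3)$ & $1/(\gamma s)$, and $\gamma^{-2+o(1)}$ at\\
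 & & inverse polynomial tolerance\\\hline
realizable with a gap, $K\ge3$ & $1/(\gamma^2s^3)$ & not considered\\\hline
\end{tabular}
\end{center}
\end{table}

With a trial of polynomial size, statistical query algorithms can do little
better than search through committees of about $\gamma^{-2}$ members, even when
there are two arms and some vote is optimal. Larger trials allow smaller
committees, at a rate which we have determined in the first two rows of the
table. The main question left open is the rate for realizable two-arm trials of
intermediate size. By Theorem~\ref{thm:trees}, an improvement there cannot come
from a better guarantee on the edge of a single tree.

\appendix
\section*{Appendix A.}

\begin{proof}(of Lemma~\ref{lem:step})
Let $T_m$ be the Chebyshev polynomial, so that $|T_m|\le1$ on $[-1,1]$ and
$T_m(\cosh v)=\cosh(mv)$. Put
\[
D(y)=T_m\Bigl(\frac{\cos(y/2)}{\cos(r/2)}\Bigr)^2.
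\]
This is a polynomial of degree $m$ in $\cos^2(y/2)$, hence a nonnegative
trigonometric polynomial of degree $m$. Outside the intervals
$[-r,r]+2\pi\mathbb Z$ we have $D\le1$. Since
$\cos(r/2)\cosh r\ge(1-r^2/8)(1+r^2/2)\ge1$, we have $D\le e^{2mr}$ everywhere.

For $|y|\le r$ the inequality $\tan v\ge v$ gives
\[
\frac{\cos(y/2)}{\cos(r/2)}=\exp\int_{|y|/2}^{r/2}\tan v\,dv
\ge e^{(r^2-y^2)/8}\ge\cosh\frac{\sqrt{r^2-y^2}}2.
\]
On $[-r+\gamma/4,-r+\gamma/2]$ we have $r^2-y^2\ge r\gamma/4$, and so
$D\ge\frac14e^{m\sqrt{r\gamma}/2}\ge8/(\gamma\eta)$. Therefore
$I:=\int_{-r}^{-r+\gamma}D(y)\,dy\ge2/\eta$. Define
\[
G(u)=\frac1{I+2}\int_{u+\gamma-r-2}^{u+\gamma-r}D(y)\,dy.
\]
This is a nonnegative trigonometric polynomial of degree at most $m$. It is
bounded by $e^{2mr}$, and so is each of its $2m+1$ coefficients.

For $u\in[-1,-\gamma]$ the interval of integration lies in $[-2\pi+r,-r]$, so
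$G(u)\le2/(I+2)\le\eta$. For $u\in[0,1]$ it contains $[-r,-r+\gamma]$, so
$G(u)\ge I/(I+2)\ge1-\eta$. If $r=\gamma/2$, then $I=\int_{-r}^rD$. The
integral of $D$ over any interval of length $2$ is then at most $I+2$, and
$G\le1$.
\end{proof}

\section*{Appendix B.}

We first need a standard extrapolation formula.

\begin{lemma}\label{lem:extra}
For every integer $s\ge1$ there are points $y_0,\dots,y_s\in[1,5s^2]$ and reals
$c_0,\dots,c_s$ with $\sum_j|c_j|\le2$ such that $p(0)=\sum_jc_jp(y_j)$ for all
polynomials $p$ of degree at most $s$.
\end{lemma}
\begin{proof}
Transfer $T_s$ affinely to $[1,1+4s^2]$, and let the $y_j$ be the $s+1$ points,
in increasing order, where it equals $\pm1$. Let $c_j$ be the values at $0$ of
the Lagrange basis polynomials. Both the $c_j$ and the values of the
transferred polynomial at the $y_j$ alternate in sign. Applying the
interpolation formula to that polynomial gives
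$\sum_j|c_j|=T_s(1+\frac1{2s^2})\le T_s(\cosh\frac1s)=\cosh1<2$.
\end{proof}

\begin{proof}(of Theorem~\ref{thm:trees})
Let $W=1+2\sum_j|c_j|\le5$. Give each individual a hidden pair $(Y,\xi)$. With
probability $1/W$ the individual is \emph{special} and $(Y,\xi)=(0,-1)$. With
probability $2|c_j|/W$ the pair is $(y_j,\frac12\sgn c_j)$. By
Lemma~\ref{lem:extra}, $\E[\xi\,p(Y)]=0$ whenever $\deg p\le s$.

For $K=2$ put $\zeta=4\gamma Y-2\gamma$. For $K\ge3$ put
$\zeta=\pm6\gamma\sqrt Y$ with an independent fair sign. In both cases
\begin{equation}\label{eq:orth}
\E[\xi\zeta^j]=0\quad(0\le j\le s),\qquad
|\zeta|\le20\gamma s^{(\kappa+1)/2}\le\sqrt{0.08\,s/t}<1.
\end{equation}
Given the hidden variables, $x$ consists of $\lceil2(s+2)/\gamma^2\rceil$
independent signs with mean $\zeta$. These signs and the constant are the
features. Let $S$ be the average of the signs. Call the individual
\emph{atypical} if $|S-\zeta|>\gamma$. By Hoeffding's inequality this has
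conditional probability at most $2^{-s-1}\le\frac14$.

Let $\Delta=\frac12+\xi$ if $K=2$, and $\Delta=-\frac12-\xi$ if $K\ge3$, except
that $\Delta=0$ for atypical individuals. The success probability is
$(1+\Delta)/2$ under arm $K-1$ and $(1-\Delta)/2$ under all other arms. Thus
$\tau_{K-1}(x)=\E[\Delta\mid x]$, and the other uplifts vanish. Note that
$\frac12+\xi$ equals $-\frac12$ for special individuals and $0$ or $1$ for the
others.

We check realizability, for which only typical individuals matter. If $K=2$,
the special ones have $S\le-\gamma$ and the others have $S\ge\gamma$, so
$F_1-F_0=S$ is a witness. If $K\ge3$, the special ones have $|S|\le\gamma$ and
the others have $|S|\ge5\gamma$. A witness is then $F_0=-S/2$,
$F_1=\dots=F_{K-2}=S/2$, $F_{K-1}=3\gamma/2$.

In particular, positive and negative values of $\Delta$ never occur at the same
$x$. A constant rule is therefore wrong either on the special individuals or on
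the others. In the first case its regret is at least
$\frac15\cdot\frac34\cdot\frac12>\frac1{20}$. In the second it is at least
$\frac34\E[\frac12+\xi]=\frac38$.

Now let $\varphi$ be a tree of height at most $t$. We may assume that it never
tests the constant or repeats a feature on a path. Given the hidden variables,
its successive answers are independent signs with mean $\zeta$. Its output is
thus distributed as a fixed function $f:\{-1,1\}^t\to[-1,1]$ of $t$ such signs.
Its conditional mean is $\sum_ja_j\zeta^j$, where $a_j$ is the sum of the
Fourier coefficients of $f$ of degree $j$. By Parseval's identity and the
Cauchy--Schwarz inequality, $|a_j|\le\binom tj^{1/2}\le(et/j)^{j/2}$. Using
(\ref{eq:orth}),
\[
|\Cov(\varphi,\xi)|=|\E[\varphi\xi]|\le\sum_{j>s}(0.08\,e)^{j/2}\le2^{-s}.
\]
Setting $\Delta=0$ for atypical individuals changes its covariance with
$\varphi$ by at most $2\cdot2^{-s-1}$. Since
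$\Cov(\varphi,\tau_{K-1})=\Cov(\varphi,\Delta)$, the result follows.
\end{proof}

\section*{Appendix C.}

All four parts of Theorem~\ref{thm:sq} use one construction. Let $n$ be a power
of two, $k$ a multiple of four and $B$ a positive integer. An individual $x$ is
a list of $k$ independent uniform pairs
$(i_j,\sigma_j)\in\{1,\dots,n\}\times\{-1,1\}$. For $z\in\{-1,1\}^n$ put
\[
u_j=\sigma_jz_{i_j},\qquad A=\sum_{j=1}^ku_j,\qquad\chi=\prod_{j=1}^ku_j.
\]
The $u_j$ are independent fair signs, $A$ is even, and $\chi=1$ when $A=0$.

Let $H$ be an $n\times n$ Hadamard matrix and let
$W_l(x)=\sum_j\sigma_jH_{l,i_j}$. The features are the constant and the $2Bn$
stumps $\sgn(W_l-j+\frac12)$, where $1\le l\le n$ and $-B<j\le B$. Let $\calG$
be the set of $x$ with $|W_l(x)|\le B$ for all $l$. Neither the features nor
$\calG$ depend on $z$. By Hoeffding's inequality,
$P(x\notin\calG)\le2ne^{-B^2/(2k)}$.

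On $\calG$, each $W_l$ is half the sum of its $2B$ stumps. Also
$A=\frac1n\sum_l(Hz)_lW_l$ and $\frac1n\sum_l|(Hz)_l|\le\sqrt n$. Hence there is
a linear combination $\tilde A$ of the features, with absolute coefficient sum
at most $B\sqrt n$, which equals $A$ on $\calG$.

Let $\psi:\{-1,1\}^k\to[-1,1]$ and $v\in[0,1]$, and write $\psi_z(x)=\psi(u)$.
In the trial $P_z$ the arms $0,\dots,K-2$ have success probability $\frac12$,
and
\[
\tau_{K-1}(x)=\tfrac1{32}\,1[x\in\calG]\,(\psi_z(x)-v).
\]
The trial $P_\emptyset$ is defined in the same way with $\psi_z$ replaced by
$0$.

\begin{lemma}\label{lem:sq}
Suppose that the Fourier expansion of $\psi$ has only terms of degree at least
$k-2$. Let $\lambda\in(0,1)$ and $\theta_0=\sqrt{2\lambda^{k-2}}$. For every
algorithm making at most $Q$ queries with tolerance at least $\theta_0$ there
are valid answers such that, on $P_z$ with a uniform $z$, its output has
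$V(h)>\theta_0/32$ with probability at most
$8(Q+1)\theta_0^{-2}e^{-\lambda^2n/2}$.
\end{lemma}
\begin{proof}
For two vectors $z,z'$, the corresponding pairs $(u_j,u_j')$ are independent
pairs of fair signs with correlation $\langle z,z'\rangle/n$. Hence
\[
|\E[\psi_z\psi_{z'}]|
=\Bigl|\sum_U\hat\psi(U)^2\bigl(\langle z,z'\rangle/n\bigr)^{|U|}\Bigr|
\le|\langle z,z'\rangle/n|^{k-2}.
\]
Fix $f:\calX\to[-1,1]$, and suppose that the set
$\mathcal Z=\{z:\E[f\psi_z]>\theta_0\}$ has probability $\alpha>0$. For each
$z$, a uniform $z'$ has $|\langle z,z'\rangle|>\lambda n$ with probability at
most $2e^{-\lambda^2n/2}$. By the Cauchy--Schwarz inequality,
\[
\theta_0^2\le\E_{z,z'\in\mathcal Z}\,\E[\psi_z\psi_{z'}]
\le\lambda^{k-2}+\frac2\alpha e^{-\lambda^2n/2}.
\]
So $\alpha\le4\theta_0^{-2}e^{-\lambda^2n/2}$. Applying this to $-f$ as well,
\begin{equation}\label{eq:few}
P\bigl(|\E[f\psi_z]|>\theta_0\bigr)\le8\theta_0^{-2}e^{-\lambda^2n/2}
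\quad\text{for a uniform }z.
\end{equation}

Answer each query with its expectation under $P_\emptyset$ whenever this is
valid, and with its true expectation otherwise. Fix the random bits of the
algorithm and consider its run with all answers taken from $P_\emptyset$. The
queries and the output $h$ of this run do not depend on $z$. The expectations
of a query $\omega$ under $P_z$ and $P_\emptyset$ differ by $\E[f\psi_z]$,
where
\[
f(x)=\tfrac1{32K}1[x\in\calG]\bigl(\omega(x,K-1,1)-\omega(x,K-1,0)\bigr).
\]
Since $v\ge0$, the gain of $h$ under $P_z$ is at most $\E[f\psi_z]/32$ for
$f=1[x\in\calG,\,h(x)=K-1]$. Apply (\ref{eq:few}) to these at most $Q+1$
functions. For every $z$ outside the exceptional sets, the run on $P_z$ is the
same and $V(h)\le\theta_0/32$.
\end{proof}

\begin{proof}(of Theorem~\ref{thm:sq})
We use the following choices. For two arms the last column gives $F_1-F_0$.
\begin{center}\small
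\begin{tabular}{|c|c|c|l|}\hline
 & $\psi$ & $v$ & vote\\\hline\hline
(a) & $\chi(1-A^2/k^2)$ & $1-2/k^2$ &
$F_0=-\gamma\tilde A$, $F_{K-1}=\gamma$, other $F_a=\gamma\tilde A$\\\hline
(b) & $\chi$ & $0$ & $\gamma(\tilde A+1)$\\\hline
(c) & $\chi(1-A^2/k^2)$ & $1-2/k^2$ & $\gamma(2-\tilde A^2)$\\\hline
(d) & $\chi(1+A/k)/2$ & $1-2/k^2$ & $\gamma(\tilde A-k+1)$\\\hline
\end{tabular}
\end{center}
In (c) the features are the products of pairs of the features above. Each
$\psi$ is $\chi$ times a polynomial of degree at most two, so
Lemma~\ref{lem:sq} applies.

In (a) and (c) we have $\psi=1$ when $A=0$, and $\psi\le1-4/k^2$ otherwise. In
(d) the same holds with $A=k$ in place of $A=0$. On $\calG$, the last arm is
therefore strictly best at that value of $A$ and strictly worst elsewhere. The
vote makes it the only contender in the first case and not a contender in the
second. Outside $\calG$ all arms are equal. These trials are thus
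$\gamma$-realizable, provided the differences $F_a-F_b$ are scores, which we
check below.

In (b) the only contender on $\calG$ is arm $1$ if $A\ge0$, and arm $0$
otherwise. The symmetry $u\mapsto-u$ and $\E\chi=0$ give
$\E[\chi1[A\ge0]]=P(A=0)/2$. In all cases $V_\gamma(F)\ge\Gamma/32$, where
\[
\Gamma=\begin{cases}
2k^{-2}\,(P(A=0)-P(x\notin\calG))&\text{in (a) and (c)},\\
P(A=0)/2-P(x\notin\calG)&\text{in (b)},\\
2k^{-2}\,(2^{-k}-P(x\notin\calG))&\text{in (d)}.
\end{cases}
\]
If $\theta_0\le\Gamma/2$ and $\epsilon<\Gamma/64$, a successful output has
$V(h)>\theta_0/32$. Lemma~\ref{lem:sq} then gives
\begin{equation}\label{eq:Q}
Q+1\ge\tfrac1{12}\theta_0^2e^{\lambda^2n/2}.
\end{equation}
It remains to choose the parameters.

\begin{enumerate}
\item \emph{Parts (a) and (b).} Let $k$ be the least multiple of four with
$k\ge12sL_0$, so that $k\le13sL_0$. Let $n$ be the largest power of two not
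exceeding $1/(100\gamma^2kL_0)$, and put
$B=\lceil\sqrt{6k\ln n}\,\rceil\le5\sqrt{kL_0}$. Then $B\sqrt n\le1/(2\gamma)$,
so the differences are scores and there are at most $\gamma^{-2}$ features. The
bound on $s$ gives $n\ge12k$ when $c$ is small.

We have $P(A=0)\ge1/\sqrt{2k}$ and $P(x\notin\calG)\le2/n^2$. Hence
$\Gamma\ge k^{-3}$, and $\epsilon<\Gamma/64$ for small $c$. Take
$\lambda=\frac12$. For small $\gamma$, the number $\theta_0=2^{(3-k)/2}$ is
below both $\gamma^s$ and $\Gamma/2$. Now (\ref{eq:Q}) gives
$Q+1\ge\frac232^{-k}e^{n/8}\ge\frac23e^{n/16}$, and
$n\ge1/(2600\gamma^2sL_0^2)$.

\item \emph{Part (c).} Proceed in the same way, but let $n$ be the largest
power of two not exceeding $1/(100\gamma kL_0)$. Then $B^2n\le1/(4\gamma)$, so
$\gamma(2-\tilde A^2)$ is a score over at most $(2Bn+1)^2\le\gamma^{-2}$
features. Again $n\ge12k$ and $Q+1\ge\frac23e^{n/16}$, now with
$n\ge1/(2600\gamma sL_0^2)$.

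\item \emph{Part (d).} Fix a multiple of four $k\ge8s/\delta+3$ and take $B=k$,
so that $\calG=\calX$. Then $\Gamma$ does not depend on $\gamma$, and we put
$\epsilon=\Gamma/65$. Let $n$ be the largest power of two with
$k\sqrt n+k\le1/\gamma$. The difference $F_1-F_0$ is a score over at most
$\gamma^{-2}$ features, and $n$ is of order $\gamma^{-2}$. Take
$\lambda=\gamma^{\delta/4}$. For small $\gamma$ we have
$\theta_0\le\min\{\gamma^s,\Gamma/2\}$. Since $1/\theta_0$ is polynomial in
$1/\gamma$ and $\lambda^2n$ is of order $\gamma^{-2+\delta/2}$,
(\ref{eq:Q}) gives $Q\ge\exp(\gamma^{-2+\delta})$.\qedhere
\end{enumerate}
\end{proof}

\section*{Appendix D.}

\begin{proof}(of Theorem~\ref{thm:xor})
Take the parameters from Appendix C and put $r=k/2$. We turn equations into
independent records, distributed as $P_z$ when $z$ is planted and as
$P_\emptyset$ when the labels are fair coins. We describe the planted case.

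Concatenating two equations and multiplying their labels gives a uniform $x$
and a sign with conditional mean $\chi/4$. For given positions $j\ne j'$ we can
also obtain conditional mean $\chi u_ju_{j'}/4$. Draw one equation, and keep
drawing until another has the same first pair, which takes $2n$ further draws
on average. Delete that pair from both, concatenate the rest and multiply the
labels. Then insert new uniform pairs at positions $j$ and $j'$.

With probability $\frac12$ use the first procedure. Otherwise, in cases (a) and
(c), choose $j,j'$ independently and uniformly, produce a sign with mean
$\chi u_ju_{j'}/4$ (by the first procedure if $j=j'$), and negate it. In case
(b) use a uniform $x$ and a fair sign instead. The list $x$ is uniform and
independent of these choices, and the average of $u_ju_{j'}$ over $j,j'$ is
$A^2/k^2$. The resulting sign $\xi$ therefore has $\E[\xi\mid x]=\psi_z(x)/8$.
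When the labels are fair coins, $\E[\xi\mid x]=0$.

Draw a uniform arm. For the last arm let $y=1$ with probability
$\frac12+\frac141[x\in\calG](\xi-v/8)$. For the other arms let $y$ be a fair
coin. The record has the required distribution in both cases.

Run the learner on such records, rejecting if it exceeds its resource bounds.
On $P_z$, a successful run has $V(h)\ge\Gamma/32-\epsilon>\epsilon$. On
$P_\emptyset$, every rule has $V(h)\le0$. With $O(\epsilon^{-2})$ further
records we estimate $V(h)$ to within $\epsilon/3$ with probability $0.99$, and
accept if the estimate exceeds $\epsilon/2$.

By Markov's inequality, with probability $0.99$ we need only
$O(n(\min\{T,\gamma^{-s}\}+\epsilon^{-2}))$ equations, and we reject if more
are needed. For small $\gamma$ this number is below $\gamma^{-4s}\le2^r$. The
acceptance probabilities are at least $\frac23-0.02$ and at most $0.01$, and
the running time is $T\gamma^{-O(1)}$.
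\end{proof}

\end{document}
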